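# A Short Convergence Proof for Stochastic Gradient Langevin Dynamics in Exponential Random Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Liang (2024) studied stochastic gradient Langevin dynamics (SGLD) for exponential random graph models, with the gradient estimated by a short inner Markov chain. Their main theorem bounds the 2-Wasserstein distance to the posterior and the error of path averages. We give an elementary, self-contained proof of both bounds. The algorithm is coupled with an exact Hamiltonian flow, so that the discretization error is a Taylor remainder and the Wasserstein bound follows from one linear recursion. The bound for path averages is then deduced from the Wasserstein bound itself. No diffusion theory and no limit theorem for Markov chains is needed. We also make explicit what is required of the inner chain as the network grows.

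**MSC2020 subject classifications:** Primary 62F15; secondary 65C05, 60J22.

**Keywords:** coupling, Hamiltonian flow, inner Markov chain, log-concave density, Wasserstein distance.

## 1 Introduction

An exponential random graph model (ERGM) describes a network through a vector $S(y)\in\mathbb R^p$ of statistics, such as counts of ties, stars and triangles. On the finite set $\mathcal Y$ of undirected networks with $N$ actors, it assigns the probabilities

$$p(y|\theta)=e^{\theta^TS(y)}/Z(\theta).\tag{1.1}$$

The gradient of the log-posterior contains $\nabla\log Z(\theta)=\mathbb E_\theta S$, which can rarely be computed. Noisy Langevin Monte Carlo (Alquier et al., 2016), a form of SGLD (Welling and Teh, 2011), replaces this expectation by an average of $m$ draws from an inner Markov chain. Theorem 3.1 of Zhang and Liang (2024) bounds the resulting error in terms of $m$, $N$, $p$ and the learning rate.

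Earlier proofs of such bounds fall into two groups, according to the process with which the algorithm is compared.

Proofs in the first group compare it with the Langevin diffusion. Dalalyan and Karagulyan (2019) use the invariance of the target under this diffusion, an integration-by-parts bound for the gradient, an estimate of the increments of the diffusion, and a lemma on a nonlinear recursion. Song et al. (2020, Lemmas S1 and S2) extend that argument to gradient errors that grow with the parameter. For path averages they appeal to a limit theorem for Markov chains. Zhang and Liang build on this work, and their conditions and conclusions parallel those of Song et al. Their proof is in a supplement that we have not consulted, so our comparison is with the arguments just described.

Proofs in the second group compare the algorithm with its exact-gradient version, in the spirit of perturbation theory (Alquier et al., 2016; Johndrow and Mattingly, 2017; Rudolf and Schweizer, 2018). Paulin and Whalley (2026) and Xiong and Rao (2026) obtain a better order in the learning rate in this way, for unbiased and for sub-Gaussian errors respectively. A separate theorem must then control the exact-gradient chain. It can be proved by optimization over measures (Durmus et al., 2019) or by the spectral theory of the diffusion (Pedrotti and Whalley, 2026).

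The proof in this paper rests on two observations.

1. A Langevin step is the second-order Taylor polynomial of a Hamiltonian trajectory. In equilibrium the velocity along this trajectory is standard Gaussian at all times, which bounds the remainder at once. The diffusion and the estimates attached to it are no longer needed, and convexity of the square replaces the recursion lemma.
2. The Wasserstein bound holds from every starting point, and it depends on that point through a Lipschitz function. Applying the bound to this function controls path averages. One need not even show that the algorithm has an invariant distribution.

The ingredients have precedents. The identification of a Langevin step with one leapfrog step of Hamiltonian Monte Carlo (Duane et al., 1987) is classical; see Neal (2011). Coupling with the exact flow is a standard tool for unadjusted Hamiltonian samplers (Mangoubi and Smith, 2019; Gouraud et al., 2022; Durmus and Eberle, 2024; Chen et al., 2026). We separate bias from centered noise as Dalalyan and Karagulyan do, and absorb the growth of the error into the contraction as Song et al. do. Splitting a sum into centered and telescoping parts goes back to Gordin (1969). Our contribution is the short proof assembled from these ideas.

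Section 2 specifies the algorithm, and Section 3 states the conditions and the theorem. Section 4 gives an example and Section 5 concludes. The complete proof is in Appendix A.

## 2 Noisy Langevin Monte Carlo for ERGMs

### 2.1 The Algorithm

Let $y_N$ be the observed network, $\pi(\theta)$ the prior, and $\pi_N^*\propto e^{-U}$ the posterior on $\mathbb R^p$. Then

$$\nabla U(\theta)=\mathbb E_\theta S-S(y_N)-\nabla\log\pi(\theta).\tag{2.1}$$

Let $K_\theta$ be a transition kernel on $\mathcal Y$ that preserves $p(\cdot|\theta)$. At iteration $t$, a fresh chain with kernel $K_{\theta^{(t)}}$ is started at $y_N$ and produces $\tilde y_1,\dots,\tilde y_m$. With learning rate $\epsilon$, the update is

$$\theta^{(t+1)}=\theta^{(t)}-\frac\epsilon2\big(\nabla U(\theta^{(t)})+\zeta_t\big)+\sqrt\epsilon\,\xi_t,\qquad \zeta_t=\frac1m\sum_{i=1}^mS(\tilde y_i)-\mathbb E_{\theta^{(t)}}S,\tag{2.2}$$

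where $\xi_t\sim\mathcal N(0,I_p)$ is independent of the past and of the inner chain. Thus $(\theta^{(t)})$ is a time-homogeneous Markov chain. The version with a fixed diagonal preconditioner $D$ is (2.2) written in the coordinates $D^{-1/2}\theta$.

We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The bias and variance of the gradient estimate are

$$b(\theta)=\mathbb E[\zeta_t\mid\theta^{(t)}=\theta],\qquad v(\theta)=\mathbb E\big[|\zeta_t-b(\theta)|^2\mid\theta^{(t)}=\theta\big].$$

### 2.2 On the Inner Markov Chain

Zhang and Liang use Gibbs sweeps or the tie-no-tie (TNT) sampler of Morris et al. (2008). For both there are constants $\ell$ and $a$, depending on $N$, such that

$$K_\theta^\ell(y,y_N)\ge e^{-a(1+|\theta|)}\qquad\text{for all }y\in\mathcal Y,\ \theta\in\mathbb R^p.\tag{2.3}$$

To see this, put $L=\binom N2$ and $\Delta=\max_{y,y'}|S(y)-S(y')|$. A Gibbs update gives a dyad any prescribed value with probability at least $e^{-\Delta|\theta|}/2$, so one sweep suffices. A TNT update makes any prescribed toggle with probability at least $e^{-\Delta|\theta|}/(2L^2)$, and it leaves the empty network unchanged with probability at least $1/2$. It can therefore delete all ties, wait, and add the ties of $y_N$. This gives (2.3) with $\ell=2L$, for any fixed number of updates between samples. Any other inner kernel satisfying (2.3) is allowed as well.

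## 3 Convergence Analysis

We consider a family of models, observed networks and inner kernels indexed by $N$, where $p$ may depend on $N$. Let $\pi_N^{(t)}$ be the law of $\theta^{(t)}$, and let $W_2$ be the 2-Wasserstein distance. The conditions of Zhang and Liang are the following, with positive constants $\kappa,c_0,\dots,c_3$.

**(A.1)** $U$ is $q_N$-strongly convex and $\nabla U$ is $Q_N$-Lipschitz, where $c_0N^\kappa\le q_N\le Q_N\le c_1N^\kappa$.

**(A.2)** $\int|\theta|^2\,\pi_N^*(d\theta)\le c_2p$.

**(A.3)** $\mathbb E_\theta|\nabla U(\theta)|^2\le c_3N^\kappa(|\theta|^2+p)$ for all $\theta$, where the expectation is over $y_N\sim p(\cdot|\theta)$.

The last condition needs comment. In Song et al. (2020) its analogue serves only to assert that the squared bias and the variance of the inner average are at most of order $m^{-2}$ and $m^{-1}$ times its right-hand side. The same orders appear in equation (3.6) of Zhang and Liang, through the terms $N^{\kappa/2}/m$ and $N^{\kappa/2}/\sqrt m$. A weaker form of these two estimates is enough for us:

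**(A.3′)** $m^2|b(\theta)|^2+v(\theta)\le c_3N^\kappa(|\theta|^2+p)$ for all $\theta$ and $m$.

This is the form in which the condition must be understood when $N\to\infty$. Indeed, (2.1) gives

$$\mathbb E_\theta|\nabla U(\theta)|^2=\operatorname{tr}\operatorname{Cov}_\theta(S)+|\nabla\log\pi(\theta)|^2,$$

while (2.1) and (A.1) give $|\nabla\log\pi(\theta)|\ge q_N|\theta|-|\nabla U(0)|-\Delta$. Letting $|\theta|\to\infty$ in (A.3) yields $q_N^2\le c_3N^\kappa$. Taken literally, therefore,

$$\text{(A.1) and (A.3) imply } N^\kappa\le c_3/c_0^2.\tag{3.1}$$

Condition (A.3′) carries no such restriction; see Section 4. We prove the theorem under both readings.

**Theorem 3.1.** *Assume (A.1), (A.2), and either (A.3) or (A.3′). Let $0<\epsilon\le4/(q_N+Q_N)$, and let $\pi_N^{(0)}$ have a finite second moment. There is a constant $C$, independent of $N$, $m$, $\epsilon$ and $\pi_N^{(0)}$, such that the following hold with*

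$$\omega=\frac{q_N\epsilon}8\in(0,1),\qquad\delta=C\Big(\frac{\sqrt p}{mN^{\kappa/2}}+\sqrt{\epsilon p}\Big).$$

*(i) For every $t\ge0$,*

$$W_2(\pi_N^{(t)},\pi_N^*)\le(1-\omega)^tW_2(\pi_N^{(0)},\pi_N^*)+\delta.\tag{3.2}$$

*(ii) Let $\rho$ be $\alpha$-Lipschitz and put $\bar\rho=T^{-1}\sum_{t=1}^T\rho(\theta^{(t)})$. For every $T\ge1$,*

$$|\mathbb E\bar\rho-\pi_N^*(\rho)|\le\frac{\alpha(1-\omega)}{T\omega}W_2(\pi_N^{(0)},\pi_N^*)\big[1-(1-\omega)^T\big]+\alpha\delta,\tag{3.3}$$

$$|\bar\rho-\pi_N^*(\rho)|\le3\alpha\delta+\alpha R_T,\tag{3.4}$$

*where the random variable $R_T$ satisfies $\|R_T\|\le BT^{-1/2}$ for a finite $B$ independent of $T$ and $\rho$. In particular, $R_T=O_p(T^{-1/2})$.*

**Remark 3.1.** The theorem contains both conclusions of Zhang and Liang, whose equalities with $O$-terms denote upper bounds. Their additional term $O(\sqrt{\epsilon p}/m)$ is dominated by $O(\sqrt{\epsilon p})$. Their transient term for path averages is the one in (3.3); it is nonnegative and may be added to (3.4). The rate $\omega\asymp N^\kappa\epsilon$ has the order given in their Remark 3.2.

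**Remark 3.2.** The range of $\epsilon$ is that of Dalalyan and Karagulyan (2019, Theorem 4). It includes the regime $\epsilon=o(N^{-\kappa})$ in which Zhang and Liang work. Some restriction is needed, because the gradient step is expansive for $\epsilon>4/q_N$. If $p=o(N^\kappa)$, then $\delta\to0$ as $N\to\infty$ for any choice of $m$, which is their scalability statement.

**Remark 3.3.** Nothing is lost in the discretization term. With exact gradients, Lemma A.1 and the triangle inequality give

$$W_2(\pi_N^{(t)},\pi_N^*)\le\Big(1-\frac{q_N\epsilon}2\Big)^tW_2(\pi_N^{(0)},\pi_N^*)+\frac{Q_N}{3q_N}\sqrt{\epsilon p}.$$

Theorem 1 of Dalalyan and Karagulyan (2019) has $1.65/\sqrt2$ in place of $1/3$.

## 4 An Illustrative Example

Let $S(y)$ be the number of ties, let $y_N$ be empty, and take the prior $\mathcal N(0,1/L)$. Up to a constant,

$$U(\theta)=L\big[\theta^2/2+\log(1+e^\theta)\big].$$

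Hence $L\le U''\le5L/4$, and (A.1) holds with $\kappa=2$. The mode $\theta_*\approx-0.40$ does not depend on $N$. Integration by parts gives

$$L\int(\theta-\theta_*)^2\,d\pi_N^*\le\int(\theta-\theta_*)U'(\theta)\,d\pi_N^*=1,$$

so (A.2) holds. Also $\operatorname{Var}_\theta S\le L/4$.

Gibbs sweeps produce independent exact samples in this model. Thus $b=0$ and $v\le L/(4m)$, and (A.3′) holds for all $N$.

Suppose instead that $m=1$ and that the inner chain makes a single TNT update. Take $\epsilon\le1/L$ and $\theta^{(0)}=0$. Since $S(\tilde y_1)\in\{0,1\}$,

$$|\mathbb E\theta^{(t+1)}|\le(1-\epsilon L/2)\,|\mathbb E\theta^{(t)}|+\epsilon/2,$$

so $|\mathbb E\theta^{(t)}|\le1/L$. Comparing means gives $W_2(\pi_N^{(t)},\pi_N^*)\ge|\theta_*|-L^{-1/2}-L^{-1}$ for all $t$, whereas $\delta=O(1/N)$. A bound on the covariance of $S$ therefore cannot replace (A.3′). Any proof that is uniform as $N\to\infty$ must use some information about the inner chain.

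## 5 Conclusion

Both convergence bounds for SGLD in ERGMs follow from Liouville's theorem, Taylor's formula and second-moment calculations. The network model enters only through Lemma A.2, so the proof applies to any gradient estimator satisfying that lemma. The passage from part (i) to part (ii) applies to every time-homogeneous Markov chain that satisfies (3.2) for all initial laws.

## Appendix A: Proof of Theorem 3.1

We drop the subscript $N$ from $q_N$, $Q_N$ and the distributions, and put

$$u=\frac{q\epsilon}2\in(0,1],\qquad G(\theta)=\theta-\frac\epsilon2\nabla U(\theta),\qquad g(\theta)=\frac{2|b(\theta)|^2+u\,v(\theta)}{q^2}.$$

### A.1 Two Lemmas

**Lemma A.1.** *(a) The map $G$ is $(1-u)$-Lipschitz.*

*(b) There is a continuous map $F$ such that, for independent $X\sim\pi^*$ and $\xi\sim\mathcal N(0,I_p)$,*

$$F(X,\xi)\sim\pi^*,\qquad\|F(X,\xi)-G(X)-\sqrt\epsilon\,\xi\|\le u\,\frac Q{3q}\sqrt{\epsilon p}.$$

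*Proof.* Suppose first that $U$ is smooth. The Jacobian of $G$ is symmetric, with eigenvalues in $[1-\epsilon Q/2,\,1-u]\subset[-(1-u),\,1-u]$. This proves (a).

For (b), solve $\ddot x=-\nabla U(x)$ with $x(0)=X$ and $\dot x(0)=\xi$, and set $F(X,\xi)=x(\sqrt\epsilon)$. The solution is global because $\nabla U$ is Lipschitz. The flow of $(x,\dot x)$ conserves $H=U(x)+|\dot x|^2/2$. It also preserves Lebesgue measure, since its vector field is divergence-free (Liouville's theorem). Hence it preserves the law $\pi^*\otimes\mathcal N(0,I_p)\propto e^{-H}$.

It follows that $x(s)\sim\pi^*$ and $\|\dot x(s)\|=\sqrt p$ for all $s\ge0$, and so $\|x(s)-X\|\le s\sqrt p$. By Taylor's formula,

$$F(X,\xi)-G(X)-\sqrt\epsilon\,\xi=-\int_0^{\sqrt\epsilon}(\sqrt\epsilon-s)\big[\nabla U(x(s))-\nabla U(X)\big]\,ds.$$

The norm of the right-hand side is at most $Q\sqrt p\int_0^{\sqrt\epsilon}(\sqrt\epsilon-s)s\,ds=Q\sqrt p\,\epsilon^{3/2}/6$, which is the stated bound.

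Smoothness was used only for (a) and for the preservation of Lebesgue measure. Mollifying $U$ preserves (A.1) and approximates $\nabla U$ uniformly. It therefore approximates $G$ and, by Gronwall's inequality, each flow map uniformly. Both properties pass to the limit. ∎

**Lemma A.2.** *There is a constant $C_1$, independent of $N$, $m$ and $\epsilon$, such that every pair of random vectors $(\theta,X)$ with $X\sim\pi^*$ satisfies*

$$\mathbb E\,g(\theta)\le\frac12\|\theta-X\|^2+C_1p\Big(\frac1{m^2N^\kappa}+\epsilon\Big).$$

*Proof.* Let $N^\kappa\ge12c_3/c_0^2$. By (3.1), the condition in force is (A.3′). It gives $g(\theta)\le\lambda(|\theta|^2+p)$, where

$$\lambda=\frac{c_3N^\kappa}{q^2}\Big(\frac2{m^2}+u\Big)\le\min\Big\{\frac14,\ \frac{2c_3}{c_0^2m^2N^\kappa}+\frac{c_3\epsilon}{2c_0}\Big\}.$$

The claim follows because $\|\theta\|^2\le2\|\theta-X\|^2+2c_2p$ by (A.2). The finitely many smaller values of $N$ affect only the constant, and are treated in Section A.3. ∎

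### A.2 Proof of the Theorem

*Part (i).* Choose $X_0\sim\pi^*$ with $\|\theta^{(0)}-X_0\|=W_2(\pi^{(0)},\pi^*)$. Set $X_{t+1}=F(X_t,\xi_t)$, using the Gaussian vectors of (2.2). By Lemma A.1, every $X_t$ has law $\pi^*$. Put $d_t=\|\theta^{(t)}-X_t\|$ and $r_t=X_{t+1}-G(X_t)-\sqrt\epsilon\,\xi_t$. Since $\epsilon/2=u/q$,

$$\theta^{(t+1)}-X_{t+1}=\Big[G(\theta^{(t)})-G(X_t)-\frac uq\,b(\theta^{(t)})-r_t\Big]-\frac uq\big(\zeta_t-b(\theta^{(t)})\big).$$

The square bracket is a function of $(\theta^{(t)},X_t,\xi_t)$. Given these variables the last term has mean zero, so the two are orthogonal. Applying in turn Lemma A.1, convexity of the square, and Lemma A.2, we get

$$\begin{aligned}
d_{t+1}^2&\le\Big((1-u)d_t+u\Big[\frac{\|b(\theta^{(t)})\|}q+\frac Q{3q}\sqrt{\epsilon p}\Big]\Big)^2+\frac{u^2}{q^2}\,\mathbb E\,v(\theta^{(t)})\\
&\le(1-u)d_t^2+u\Big[\mathbb E\,g(\theta^{(t)})+\frac{2Q^2}{9q^2}\,\epsilon p\Big]\\
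&\le\Big(1-\frac u2\Big)d_t^2+\frac u2\,\delta^2,
\end{aligned}$$

where we take $C^2=2C_1+4c_1^2/(9c_0^2)$ in the definition of $\delta$. Hence $d_t^2\le(1-u/2)^td_0^2+\delta^2$. Since $W_2(\pi^{(t)},\pi^*)\le d_t$ and $\sqrt{1-u/2}\le1-u/4=1-\omega$, this proves (3.2).

*Part (ii).* We have $|\mathbb E\rho(\theta^{(t)})-\pi^*(\rho)|\le\alpha W_2(\pi^{(t)},\pi^*)$. Averaging (3.2) over $t=1,\dots,T$ gives (3.3).

For (3.4), let $P$ be the transition operator of (2.2). Let $w(\theta)=(\int|\theta-x|^2\,\pi^*(dx))^{1/2}$ be the $W_2$ distance from the point mass at $\theta$ to $\pi^*$. This function is 1-Lipschitz. Fix $n$ so large that $\eta=(1-\omega)^n$ satisfies $2\eta\le1$ and $2\eta\,\pi^*(w)\le\delta$. Part (i), started at a point $\theta$, gives for every 1-Lipschitz $f$

$$|P^nf(\theta)-\pi^*(f)|\le\eta\,w(\theta)+\delta.$$

Average this over $\theta=\theta^{(1)},\dots,\theta^{(T)}$. With bars denoting these averages and $M(f)=\bar f-\overline{P^nf}$, we obtain

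$$|\bar f-\pi^*(f)|\le\eta\,\bar w+\delta+|M(f)|.$$

The choice $f=w$ gives $\bar w\le2(\pi^*(w)+\delta+|M(w)|)$, and hence $\eta\bar w\le2\delta+|M(w)|$. The choice $f=\rho/\alpha$ then gives (3.4) with $R_T=|M(w)|+|M(\rho/\alpha)|$.

It remains to bound $M(f)$, for which we may assume $f(0)=0$. By part (i), $\sigma=\sup_t\|\theta^{(t)}\|$ is finite, and $\|f(\theta^{(t)})\|\le\sigma$. Write

$$TM(f)=\sum_{t=1}^T\big[f(\theta^{(t+n)})-P^nf(\theta^{(t)})\big]+\sum_{t=1}^T\big[f(\theta^{(t)})-f(\theta^{(t+n)})\big].$$

The $t$-th term of the first sum is $f(\theta^{(t+n)})$ minus its conditional mean given $\theta^{(0)},\dots,\theta^{(t)}$. These terms have norm at most $\sigma$, and they are orthogonal when their indices differ by $n$ or more. So the first sum has norm at most $\sigma\sqrt{2nT}$. In the second sum, only $2\min(n,T)\le2\sqrt{nT}$ values of $f$ survive cancellation. Thus $\|M(f)\|\le4\sigma\sqrt{n/T}$, and we may take $B=8\sigma\sqrt n$. ∎

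### A.3 Lemma A.2 for a Fixed Network Size

This step is needed only to include small networks and the literal reading of (A.3). Fix $N$; constants may now depend on it.

We bound the bias by shift-coupling (Aldous and Thorisson, 1993; Roberts and Rosenthal, 1997). Let $(Y_i)_{i\ge0}$ be a stationary chain with kernel $K_\theta$, and let $\tau$ be the time of its first visit to $y_N$. Then $(Y_{\tau+i})_{i\ge1}$ is a copy of the inner chain. The sums $\sum_{i=1}^mS(Y_{\tau+i})$ and $\sum_{i=1}^mS(Y_i)$ differ by at most $\tau\Delta$. Taking expectations and using (2.3),

$$m|b(\theta)|\le\Delta\,\mathbb E\tau\le\Delta\ell\,e^{a(1+|\theta|)}.$$

Also $|\zeta_t|\le\Delta$, so $v\le\Delta^2$ and $g\le3\Delta^2/q^2$. Put $r=3\Delta/q$. If $|\theta-x|\ge r$, then $g(\theta)\le|\theta-x|^2/2$. Otherwise $|\theta|\le|x|+r$. In both cases,

$$g(\theta)\le\frac12|\theta-x|^2+\frac{\Delta^2}{q^2}\Big(\frac{2\ell^2e^{2a(1+r+|x|)}}{m^2}+\frac{q\epsilon}2\Big).$$

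By (A.1), $\pi^*$ has Gaussian tails. The integral of the last term against $\pi^*(dx)$ is therefore at most a constant times $m^{-2}+\epsilon$. This proves Lemma A.2 for the given $N$. Finally, enlarge $C_1$ to cover the finitely many $N$ with $N^\kappa<12c_3/c_0^2$. ∎
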